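# Most Maximally Monotone Operators on a Nonreflexive Banach Space Have No Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang proved that most maximally monotone operators on a Hilbert space have a unique zero. We determine the Banach spaces to which this theorem extends. We use the lower bounded-Hausdorff topology on graphs, which is a Baire topology in every Banach space and is Wang's topology in a Hilbert space. On a reflexive space, most maximally monotone operators are homeomorphisms onto the dual. On every nonreflexive space, the operators that have a zero, or merely have $0$ in the closure of the range, form a nowhere dense set, although most operators are coercive and everywhere defined. The same dichotomy holds in the complete metric space of continuous monotone operators under uniform convergence on bounded sets. Within the class of operators of type (D), a unique zero remains generic in every Banach space.

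**2020 Mathematics Subject Classification:** Primary 47H05, 46B10; Secondary 54E52, 49J53.

## 1 Introduction

In what follows, $X\neq\{0\}$ is a real Banach space with dual $X^*$. For $z=(x,x^*)\in X\times X^*$ put $\|z\|:=\max\{\|x\|,\|x^*\|\}$ and $q(z):=\langle x,x^*\rangle$, so that
$$|q(z+h)-q(z)|\le 2\|z\|\|h\|+\|h\|^2. \tag{1}$$
A point $z$ is *monotonically related* to $M\subset X\times X^*$ if $q(z-m)\ge0$ for all $m\in M$, and $M$ is *monotone* if all its points are monotonically related to it. An operator $A:X\rightrightarrows X^*$ is *(maximally) monotone* if its graph $\operatorname{gr}A$ is a (maximal) monotone set. It is *coercive* if $\langle x,x^*\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$ with $(x,x^*)\in\operatorname{gr}A$.

Three spaces of operators will concern us:
$$\begin{aligned}
\mathcal M(X)&:=\{A:X\rightrightarrows X^*:\ A\text{ is maximally monotone}\},\\
\mathcal C(X)&:=\{T:X\to X^*:\ T\text{ is monotone and norm-to-norm continuous}\},\\
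\mathcal D(X)&:=\{A\in\mathcal M(X):\ A\text{ is of type (D)}\}.
\end{aligned}$$
It is classical that $\mathcal C(X)\subset\mathcal M(X)$. Type (D) was introduced by Gossez [13]. By [16] it is equivalent to
$$\inf_{(a,a^*)\in\operatorname{gr}A}\langle a-\xi,a^*-x^*\rangle\le0\qquad\forall\,(\xi,x^*)\in X^{**}\times X^*. \tag{2}$$
Subdifferentials of proper lower semicontinuous convex functions are of type (D), and $\mathcal D(X)=\mathcal M(X)$ when $X$ is reflexive.

For a Hilbert space, Wang [23] topologized $\mathcal M(X)$ by uniform convergence of resolvents on bounded sets. He proved that *most* operators, meaning those in a residual set, have a unique zero. His topology can be described through graphs alone (Section 2), so the statement makes sense in any Banach space.

*We show that Wang's theorem characterizes reflexivity, and that its opposite holds in all other spaces. Give $\mathcal M(X)$ the lower bounded-Hausdorff topology, and $\mathcal C(X)$ the topology of uniform convergence on bounded sets. (i) If $X$ is nonreflexive, the operators with $0\in\overline{\operatorname{ran}A}$ are nowhere dense in both spaces. If moreover $X^*$ is separable, most operators have nowhere dense range. (ii) If $X$ is reflexive, most operators in both spaces are homeomorphisms of $X$ onto $X^*$. (iii) For every $X$, most members of $\mathcal D(X)$ have a unique zero; but $\mathcal D(X)$ is nowhere dense in $\mathcal M(X)$ unless $X$ is reflexive.*

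Wang's proof rests on the generic fixed point theory of De Blasi and Myjak [8, 9] and of Reich and Zaslavski [22]. That theory needs no reflexivity: it holds on complete hyperbolic spaces, with porosity estimates due to Bargetz, Reich and Thimm [2]. Generic solvability is also the rule in convex minimization [5, 20]. Ravasini and Thimm [21] obtained generic absence of fixed points in Hilbert space by weakening the topology to pointwise convergence. Here convergence stays uniform on bounded sets, and the failure comes from the space.

Individual pathological operators are known on particular nonreflexive spaces. Gossez [14] found a coercive maximally monotone operator on $\ell^1$ whose range is not dense; see also [4]. Operators not of type (D) were constructed on $c_0$ in [7], and in [3] on spaces containing $c_0$, $\ell^1$, the James space or its dual. Counterexamples to Rockafellar's sum conjecture appear in [24, 6]. Statement (i) covers every nonreflexive space and says that unsolvability is both stable and dense. We know of no earlier result of this kind.

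We shall use four known results. Write $J:=\partial\frac12\|\cdot\|^2$ for the duality mapping, and
$$\kappa(x,x^*):=\langle x,x^*\rangle+\tfrac12\|x\|^2+\tfrac12\|x^*\|^2\ge0 .$$

**Fact 1.1 (Marques Alves & Svaiter)** [17, Lemma 3.5, Theorem 3.6, Corollary 3.7]. *Let $A\in\mathcal M(X)$.*

(i) *$A\in\mathcal D(X)$ if and only if $\inf_{w\in\operatorname{gr}A}\kappa(w-z)=0$ for all $z\in X\times X^*$.*

(ii) *If $A\in\mathcal D(X)$, then $\operatorname{ran}(A+\lambda J)$ is dense for all $\lambda>0$, and $A+\partial g\in\mathcal D(X)$ for all continuous convex $g:X\to\mathbb R$.*

**Fact 1.2 (Debrunner & Flor)** [19, Lemma 1.7]. *If $M\subset X\times X^*$ is bounded and monotone and $x\in X$, then some $(x,x^*)$ is monotonically related to $M$.*

**Fact 1.3 (James)** [15]. *If $X$ is nonreflexive, there are bounded sequences $(e_k)$ in $X$ and $(e_n^*)$ in $X^*$ with $\langle e_k,e_n^*\rangle=1$ for $n\le k$ and $\langle e_k,e_n^*\rangle=0$ for $n>k$.*

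**Fact 1.4 (Browder; Troyanski)** (See [19, Section 3] and [10].) *Let $X$ be reflexive.*

(i) *Every coercive $A\in\mathcal M(X)$ is surjective.*

(ii) *$X$ has an equivalent norm for which $J\in\mathcal C(X)$ and which is locally uniformly rotund, i.e., $2\|x\|^2+2\|v_n\|^2-\|x+v_n\|^2\to0$ implies $v_n\to x$.*

Section 2 sets up the topologies and treats nonreflexive spaces. Section 3 contains the positive results and the characterization of reflexivity.

**Notation.** We put $\operatorname{gr}_rA:=\{z\in\operatorname{gr}A:\|z\|\le r\}$. The *excess* of a set $P$ over a set $Q$ is $e(P,Q):=\sup_{z\in P}\inf_{w\in Q}\|z-w\|$, with $e(\varnothing,Q):=0$. Finally, $t_+:=\max\{t,0\}$.

## 2 Main results

We first describe the Baire spaces in which we work. We then construct a bounded monotone set that rules out zeros, and show that such a set can be placed in the graph of any operator after a small perturbation.

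**Definition 2.1.** The *lower bounded-Hausdorff topology* on $\mathcal M(X)$ is generated by the sets
$$U(P,\varepsilon):=\{B\in\mathcal M(X):\ e(P,\operatorname{gr}B)<\varepsilon\},\qquad P\subset X\times X^*\text{ bounded},\ \varepsilon>0 .$$
Unless stated otherwise, $\mathcal M(X)$ and $\mathcal D(X)$ carry this topology.

If $A\in U(P,\varepsilon)$ and $r$ is large, then $e(P,\operatorname{gr}B)\le e(P,\operatorname{gr}A)+e(\operatorname{gr}_rA,\operatorname{gr}B)$ for all $B$. Hence the sets
$$U(A,r,\varepsilon):=U(\operatorname{gr}_rA,\varepsilon)$$
form a neighborhood base at $A$. Convergence is thus the graphical convergence $\operatorname{gr}A\subset\liminf\operatorname{gr}A_n$ of [23], made uniform on bounded sets. The *two-sided* bounded-Hausdorff topology (see [1, 18]) requires in addition that $e(\operatorname{gr}_rB,\operatorname{gr}A)<\varepsilon$.

On $\mathcal C(X)$ we use the formula of [23]:
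$$\rho(T_1,T_2):=\sum_{n=1}^\infty\frac1{2^n}\,\frac{\|T_1-T_2\|_n}{1+\|T_1-T_2\|_n},\qquad \|T\|_r:=\sup_{\|x\|\le r}\|Tx\|,$$
where $\infty/(1+\infty):=1$. A $\rho$-Cauchy sequence converges uniformly on balls to a continuous monotone map, so $(\mathcal C(X),\rho)$ is complete. Its inclusion into $\mathcal M(X)$ is continuous, since $e(\operatorname{gr}_rT_1,\operatorname{gr}T_2)\le\|T_1-T_2\|_r$.

**Proposition 2.2.** *$\mathcal M(X)$ is a Hausdorff space, and each of its $G_\delta$ subsets, including $\mathcal M(X)$ itself, is a Baire space.*

*Proof.* If $A\ne B$, maximality gives $z\in\operatorname{gr}A$ and $w\in\operatorname{gr}B$ with $q(z-w)<0$. By (1), $U(\{z\},\varepsilon)$ and $U(\{w\},\varepsilon)$ are disjoint for small $\varepsilon$.

Let $Y=\bigcap_kH_k$ with $H_k$ open. Let $W$ and $O_k$ be open sets such that $W\cap Y\neq\varnothing$ and each $O_k\cap Y$ is dense in $Y$. Choose inductively $A_k\in Y$ and $r_k,\varepsilon_k>0$ with
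$$U(A_k,r_k,3\varepsilon_k)\subset W\cap O_k\cap H_k,\qquad A_{k+1}\in U(A_k,r_k,\varepsilon_k),$$
and with $r_{k+1}\ge r_k+\varepsilon_k$ and $\varepsilon_{k+1}\le\varepsilon_k/2$. The set $M$ of limits of convergent sequences $z_j\in\operatorname{gr}A_j$ is monotone.

Every $z_k\in\operatorname{gr}_{r_k}A_k$ can be continued to a sequence $z_j\in\operatorname{gr}_{r_j}A_j$, $j\ge k$, with $\|z_{j+1}-z_j\|<\varepsilon_j$. Thus $e(\operatorname{gr}_{r_k}A_k,M)\le2\varepsilon_k$ for all $k$. Any maximally monotone extension of $M$ therefore lies in $W\cap Y\cap\bigcap_kO_k$. ∎

**Proposition 2.3 (comparison of topologies).**

(i) *Let $A\in\mathcal D(X)$ and $r,\varepsilon>0$. Then $e(\operatorname{gr}_rB,\operatorname{gr}A)<\varepsilon$ for all $B$ in a neighborhood of $A$ in $\mathcal M(X)$. In particular, the lower and two-sided topologies agree when $X$ is reflexive.*

(ii) *$\mathcal D(X)$ is a $G_\delta$ subset of $\mathcal M(X)$, hence a Baire space.*

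(iii) *If $X$ is a Hilbert space, the topology of $\mathcal M(X)$ is that of [23].*

*Proof.* (i) Fix $w_0\in\operatorname{gr}A$ and put $b:=r+\|w_0\|$. Suppose that $\|z\|\le r$, $w\in\operatorname{gr}A$ and $\kappa(w-z)\le1$. Since $q(w-w_0)\ge0$, (1) gives
$$\tfrac12\|w-z\|^2\le1-q(w-z)\le1+2b\|w-z\|+b^2 .$$
So $\|w-z\|\le d$ for a constant $d=d(A,r)$.

Let $0<\theta\le1$, $B\in U(A,r+d,\theta)$ and $z\in\operatorname{gr}_rB$. Fact 1.1(i) gives $w\in\operatorname{gr}_{r+d}A$ with $\kappa(w-z)\le\theta$. This $w$ is within $\theta$ of a point of $\operatorname{gr}B$, so $q(w-z)\ge-2d\theta-\theta^2$. Hence $\|w-z\|^2\le4\theta(1+d)$. Take $\theta$ small.

(ii) Let $H_n$ be the interior of the set of $B$ such that $\inf_{w\in\operatorname{gr}B}\kappa(w-z)<1/n$ whenever $\|z\|\le n$. If $A\in\mathcal D(X)$, each such $z$ admits $w\in\operatorname{gr}_{n+d(A,n)}A$ with $\kappa(w-z)\le1/(2n)$. As $\kappa$ is uniformly continuous on bounded sets, $A\in H_n$. By Fact 1.1(i), $\mathcal D(X)=\bigcap_nH_n$.

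(iii) The resolvent $J_A:=(\operatorname{Id}+A)^{-1}$ and $\operatorname{Id}-J_A$ are nonexpansive, and $\operatorname{gr}A=\{(J_Ax,x-J_Ax):x\in X\}$. Therefore $e(\operatorname{gr}_rA,\operatorname{gr}B)\le\|J_A-J_B\|_{2r}$.

Conversely, let $B\in U(A,n+\|J_A0\|,\varepsilon)$ and $\|x\|\le n$. Pick $(b,b^*)\in\operatorname{gr}B$ within $\varepsilon$ of $(J_Ax,x-J_Ax)$. Then
$$\|J_Bx-J_Ax\|\le\|J_Bx-J_B(b+b^*)\|+\|b-J_Ax\|\le3\varepsilon.\qquad∎$$

The next lemma produces continuous monotone maps without any smoothness of the norm. Increments of a running supremum along a well-ordering are a familiar way to build partitions of unity (cf. [11]). We need the fact that the resulting average is monotone.

**Lemma 2.4 (ordered averaging).** *Let $I\neq\varnothing$ be well ordered, and let $(y_i^*)_{i\in I}$ in $X^*$ and $(c_i)_{i\in I}$ in $[0,\infty)$ be bounded families. Put $u_i(x):=\langle x,y_i^*\rangle-c_i$, $f:=\sup_iu_i$, and*
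$$P_i:=\sup_{j\le i}\,(u_j-f+1)_+,\qquad p_i:=P_i-\sup_{j<i}P_j\qquad(\sup\varnothing:=0).$$
*Then $p_i\ge0$ and $\sum_ip_i=1$. The map $Tx:=\sum_ip_i(x)y_i^*$ belongs to $\mathcal C(X)$, has bounded range, and satisfies $\langle x,Tx\rangle\ge f(x)-1$.*

*Proof.* Clearly $p_i\ge0$. Transfinite induction gives $\sum_{j\le i}p_j=P_i$, so $\sum_ip_i=\sup_iP_i=1$. From the definitions,
$$u_i(x)\le f(x)-1+P_i(x),\quad\text{with equality if }p_i(x)>0. \tag{3}$$
Consequently $\langle x,Tx\rangle=\sum_ip_i(x)(u_i(x)+c_i)\ge f(x)-1$.

Let $x,y\in X$ and $d_i:=p_i(x)-p_i(y)$. Since $\sum_id_i=0$, (3) yields
$$\sum_iu_i(x)d_i\ge\sum_iP_i(x)d_i,\qquad \sum_iu_i(y)d_i\le\sum_iP_i(y)d_i .$$
All these sums converge absolutely. Subtracting, we obtain
$$\langle x-y,Tx-Ty\rangle\ge\sum_i\sum_{j\le i}d_jd_i=\frac12\Big(\sum_id_i\Big)^2+\frac12\sum_id_i^2\ge0 .$$
Finally, the $u_i$ are equi-Lipschitz, so every $p_i$ is continuous. By dominated convergence, $\sum_i|d_i|=2\sum_i(p_i(x)-p_i(y))_+\to0$ as $y\to x$. Hence $T$ is continuous. ∎

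The usual hypotheses of existence theorems hold generically in every Banach space.

**Proposition 2.5 (generic coercivity).**

(i) *Most $A\in\mathcal M(X)$ are everywhere defined, bounded on bounded sets and coercive, and satisfy*
$$\inf_{(x,x^*)\in\operatorname{gr}A}\big(\langle x,x^*\rangle-m\|x^*\|\big)>-\infty\qquad\forall\,m>0. \tag{4}$$

(ii) *Most $T\in\mathcal C(X)$ are coercive.*

*Proof.* (i) Let $\Sigma_L:=\{(a,a^*)\in\operatorname{gr}J:\|a\|=L\}$ and $O_n:=\bigcup_{L\ge n+3}U(\Sigma_L,1)$. If $L\ge3r$, then $\operatorname{gr}_rA\cup\Sigma_L$ is monotone by (1), since $L^2-2Lr-r^2\ge0$. Taking maximal extensions shows that the open set $O_n$ is dense.

Let $A\in\bigcap_nO_n$. There are arbitrarily large $L\ge4$ with $A\in U(\Sigma_L,1)$. For such an $L$, every $(x,x^*)$ monotonically related to $\operatorname{gr}_{L+1}A$ satisfies
$$\langle x,x^*\rangle\ge\langle x,a^*\rangle+\langle a,x^*\rangle-\|x\|-\|x^*\|-(L+1)^2\qquad\forall\,(a,a^*)\in\Sigma_L .$$
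First let $a$ almost norm $x^*$, and then take $a=Lx/\|x\|$. This gives
$$\langle x,x^*\rangle\ge(L-1)\|x^*\|-(L+1)\|x\|-(L+1)^2, \tag{5}$$
$$(1-L/\|x\|)\langle x,x^*\rangle\ge(L-1)\|x\|-\|x^*\|-(L+1)^2\qquad(x\ne0). \tag{6}$$

By (5), $\|x\|\le L-2$ implies $\|x^*\|\le2(L+1)^2$. So $A$ is bounded on bounded sets. For such an $x$ we argue as in [19, Theorem 1.9]. The sets
$$\{x^*:(x,x^*)\text{ is monotonically related to }\operatorname{gr}_rA\},\qquad r\ge L+1,$$
are nested and weak\* compact, and they are nonempty by Fact 1.2. A common point lies in $Ax$ by maximality. Thus $A$ is everywhere defined.

Divide (5) by $L-1$ and add (6). For $\|x\|\ge L$ we get
$$\beta\langle x,x^*\rangle\ge(L-3)\|x\|-2(L+1)^2,\qquad\beta:=1+\frac1{L-1}-\frac L{\|x\|}\in(0,2).$$
As $L$ is arbitrarily large, $A$ is coercive. It follows that $\langle x,x^*\rangle\ge(L+1)\|x\|-C_L$ on $\operatorname{gr}A$ for some constant $C_L$. Adding this to (5) proves (4).

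(ii) Let $O_n$ be the open set of those $T$ for which $\inf_{\|x\|=L}\langle x,Tx\rangle>nL$ for some $L>0$. Members of $\bigcap_nO_n$ are coercive, by monotonicity along rays.

Given $T$ and $r\in\mathbb N$, put $\mu:=n+1+\|T0\|$. Apply Lemma 2.4 to the family that starts with the functional $0$ and constant $0$, and continues with all functionals of norm $\mu$, each with constant $\mu r$. The resulting map $E$ vanishes for $\|x\|\le r$, and
$$\langle x,(T+E)x\rangle\ge(n+1)\|x\|-\mu r-1 .$$
So $T+E\in O_n$ and $\rho(T,T+E)\le2^{-r}$. Hence $O_n$ is dense. ∎

We turn to the obstruction to zeros.

**Definition 2.6.** A bounded set $K\subset X\times X^*$ is a *barrier* if, for some $c>0$,
$$\sup_{(a,a^*)\in K}\langle x-a,a^*\rangle\ge c(1+\|x\|)\qquad\forall\,x\in X. \tag{7}$$
We denote by $\mathcal B(X)$ the set of $A\in\mathcal M(X)$ whose graph contains a barrier.

**Lemma 2.7.** *Let $K$ be a barrier.*

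(i) *There is $\delta_0\in(0,1]$ such that every set $G$ with $e(K,G)<\delta_0$ contains a barrier.*

(ii) *For $x_0\in X$ and $s,t>0$, the set $\{(x_0+sa,ta^*):(a,a^*)\in K\}$ is a barrier.*

(iii) *If $A$ is monotone and $K\subset\operatorname{gr}A$, then $0\notin\overline{\operatorname{ran}A}$, and there is $\xi\in X^{**}$ with*
$$\langle x-\xi,x^*\rangle\ge c\qquad\forall\,(x,x^*)\in\operatorname{gr}A. \tag{8}$$

*Proof.* Let $R\ge1$ bound the norms of the points of $K$.

(i) Moving $(a,a^*)\in K$ by at most $\delta_0\le1$ changes $\langle x-a,a^*\rangle$ by at most $3R\delta_0(1+\|x\|)$. Take $\delta_0:=\min\{1,c/(6R)\}$. The points of $G$ within $\delta_0$ of $K$ then form a barrier.

(ii) For the new set, the supremum in (7) is at least $ct(s+\|x-x_0\|)$, which dominates a positive multiple of $1+\|x\|$.

(iii) If $(x,x^*)\in\operatorname{gr}A$, then $\langle x-a,x^*\rangle\ge\langle x-a,a^*\rangle$ on $K$. So $(\|x\|+R)\|x^*\|\ge c(1+\|x\|)$, and $\|x^*\|\ge c/R$.

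Let $Q\subset X^{**}\times X^*\times\mathbb R$ be the weak\* closed convex hull of $\{(a,a^*,\langle a,a^*\rangle):(a,a^*)\in K\}$. It is weak\* compact. The function $\langle x,y^*\rangle-t$ is affine in $x\in X$, and affine and weak\* continuous in $(\xi,y^*,t)\in Q$. By the minimax theorem [12] and (7),
$$\max_{Q}\,\inf_{x\in X}\big(\langle x,y^*\rangle-t\big)=\inf_{x\in X}\,\max_{Q}\big(\langle x,y^*\rangle-t\big)\ge c .$$
Thus $Q$ contains a point $(\xi,0,t)$ with $t\le-c$. For $(x,x^*)\in\operatorname{gr}A$, the inequality
$$\langle x-\xi,x^*\rangle-\langle x,y^*\rangle+t\ge0$$
holds at the generators of $Q$ by monotonicity, hence on all of $Q$. Applying it to $(\xi,0,t)$ gives (8). ∎

**Proposition 2.8 (existence of barriers).** *If $X$ is nonreflexive, there is $T_0\in\mathcal C(X)$ with bounded range whose graph contains a barrier.*

*Proof.* Take the sequences of Fact 1.3; their triangular pattern is the one behind the examples in [14, 7, 3]. Put $v_k^*:=\frac12(e_k^*+e_{k+1}^*)$. A weak\* cluster point of $(v_k^*)$ vanishes at every $e_j$. After subtracting it from all the $e_n^*$, we may assume that $0$ is a weak\* cluster point of $(v_k^*)$.

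For $k\ge2$ let $a_k:=-\frac12(e_{k-1}+e_k)$, and put $L:=\sup_k\|a_k\|$. Then
$$\langle a_k,e_n^*\rangle=\begin{cases}-1,&n<k,\\-1/2,&n=k,\\0,&n>k.\end{cases}$$
Apply Lemma 2.4 to the family that starts with $e_1^*,e_2^*,\dots$, each with constant $0$, and continues with a well-ordered copy of the unit ball of $X^*$, each member with constant $L$. Call the resulting map $T_0$. Here
$$f(x)=\max\Big\{\sup_n\langle x,e_n^*\rangle,\ \|x\|-L\Big\},$$
so $f(a_k)=0$. Therefore $P_n(a_k)$ equals $0$, $\frac12$ or $1$ according as $n<k$, $n=k$ or $n>k$. It follows that
$$T_0a_k=v_k^*,\qquad\langle a_k,T_0a_k\rangle=-\tfrac14 .$$

Put $r:=2L+2$ and $K:=\{(a,T_0a):\|a\|\le r\}$. For every $x\in X$,
$$\sup_k\langle x-a_k,T_0a_k\rangle=\tfrac14+\sup_k\langle x,v_k^*\rangle\ge\tfrac14 .$$
If $\|x\|\ge2r$, take $a:=rx/\|x\|$. Then $\langle a,T_0a\rangle\ge r-L-1=r/2$, and so
$$\langle x-a,T_0a\rangle=(\|x\|/r-1)\langle a,T_0a\rangle\ge\|x\|/4 .$$
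The last two estimates show that $K$ is a barrier. ∎

To insert a barrier into a graph we need room for it. Three small shears provide this.

**Lemma 2.9 (opening a gap).** *For $0<\delta\le1$ there is a map $\Phi:X\times X^*\to X\times X^*$ such that, for all $z,w$,*
$$\|\Phi z-z\|\le2\delta,\qquad q(\Phi z-\Phi w)\ge q(z-w),\qquad q(\Phi z)\ge q(z)+\frac{\delta^2}2\max\{1,\|z\|\}.$$

*Proof.* Apply Lemma 2.4 on the space $X^*$ to the unit ball of $X\subset X^{**}$, with all constants $0$. The resulting map $T$ takes values in the unit ball of $X$. So does the monotone map $Dx^*:=T(4x^*/\delta)$, and
$$\langle Dx^*,x^*\rangle\ge\|x^*\|-\delta/4 .$$
For every $x\in X$, including $x=0$, choose $jx\in X^*$ with $\|jx\|=1$ and $\langle x,jx\rangle=\|x\|$. The map $j$ is monotone. For $z=(x,x^*)$ define
$$y:=x+\delta Dx^*,\qquad y^*:=x^*+\delta jy,\qquad\Phi z:=(y+\delta Dy^*,\ y^*).$$
The first assertion is clear. The second holds for each of the three steps, because $D$ and $j$ are monotone.

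For the third, put $\sigma:=\|x^*\|+\|y\|+\|y^*\|$. We have $\|x^*\|+\|y^*\|\ge\|y^*-x^*\|=\delta$ and $\|y\|\ge\|x\|-\delta$. Hence $\sigma\ge\max\{\delta,\|z\|\}\ge\delta\max\{1,\|z\|\}$. The assertion now follows from
$$q(\Phi z)-q(z)=\delta\big(\langle Dx^*,x^*\rangle+\|y\|+\langle Dy^*,y^*\rangle\big)\ge\delta\sigma-\frac{\delta^2}2\ge\frac{\delta\sigma}2.\qquad∎$$

We can now prove the theorem of the title.

**Theorem 2.10 (generic absence of zeros).** *Let $X$ be nonreflexive.*

(i) *$\mathcal B(X)$ is open and dense in $\mathcal M(X)$. Consequently, $\{A\in\mathcal M(X):0\in\overline{\operatorname{ran}A}\}$ and $\mathcal D(X)$ are nowhere dense in $\mathcal M(X)$.*

(ii) *For each $S\in\mathcal C(X)$, the set $\{A\in\mathcal M(X):0\in\overline{\operatorname{ran}(A+S)}\}$ is nowhere dense in $\mathcal M(X)$.*

*Proof.* The set $\mathcal B(X)$ is open by Lemma 2.7(i). It is disjoint from the other two sets in (i), by Lemma 2.7(iii) and (2).

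Fix $S\in\mathcal C(X)$, $A\in\mathcal M(X)$, $\delta\in(0,1]$, and $r$ with $M:=\operatorname{gr}_rA\ne\varnothing$. It suffices to find $A'\in U(A,r,3\delta)$ such that $0\notin\overline{\operatorname{ran}(B+S)}$ for all $B$ near $A'$, and such that $A'\in\mathcal B(X)$ when $S=0$. Put $\eta:=\delta^2/4$ and $z_x:=(x,-Sx)$.

*Case 1: for every $x\in X$ there is $m\in M$ with*
$$q(m-z_x)<-\eta\max\{1,\|m-z_x\|\}. \tag{9}$$
Take $A':=A$ and $\theta:=\eta/8$. Suppose that $B\in U(M,\theta)$ and that some $(x,x^*)\in\operatorname{gr}B$ has $\|x^*+Sx\|\le\theta$. Choose $m$ as in (9), and $m'\in\operatorname{gr}B$ within $\theta$ of $m$. By (1),
$$0\le q\big(m'-(x,x^*)\big)\le q(m-z_x)+4\theta\|m-z_x\|+4\theta^2<0,$$
which is absurd. Thus $0\notin\overline{\operatorname{ran}(B+S)}$.

If $S=0$ and $m=(a,a^*)$, then (9) gives
$$\langle x-a,a^*\rangle>\eta\max\{1,\|x\|-r\}\ge\frac{\eta}{r+2}(1+\|x\|).$$
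So $M$ is itself a barrier.

*Case 2: there is $x_0\in X$ such that $z:=z_{x_0}$ satisfies*
$$q(m-z)\ge-\eta\max\{1,\|m-z\|\}\qquad\forall\,m\in M .$$
We modify $M$, insert a small piece near $z$, and extend. This scheme is used for nonexpansive maps in [8] and [23, Section 3]. By Lemma 2.9, the set $M':=z+\Phi(M-z)$ is monotone and $e(M,M')\le2\delta$.

*Claim 1. Every point $z+h$ with $\|h\|\le\eta/7$ is monotonically related to $M'$.*

Let $m'=z+\Phi(m-z)$ with $m\in M$, and put $\mu:=\max\{1,\|m-z\|\}$. Lemma 2.9 gives $q(m'-z)\ge-\eta\mu+2\eta\mu=\eta\mu$ and $\|m'-z\|\le3\mu$. By (1),
$$q(m'-z-h)\ge\eta\mu-\tfrac67\eta\mu-\tfrac1{49}\eta^2\ge0,$$
as claimed.

Let $K\subset\operatorname{gr}T_0$ be the barrier of Proposition 2.8. Let $R$ bound the norms of its points, and take $\delta_0$ from Lemma 2.7(i). Put $t:=\eta/(7R)$. Choose $s\in(0,t/2]$ such that
$$\|Sx-Sx_0\|\le t\delta_0/4\quad\text{whenever }\|x-x_0\|\le s(R+1).$$
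The set $K':=z+\{(sa,ta^*):(a,a^*)\in K\}$ is monotone. By Claim 1, so is $M'\cup K'$. Let $A'$ be a maximally monotone extension of $M'\cup K'$. Then $A'\in U(A,r,3\delta)$, and $U(K',s\delta_0/2)$ is a neighborhood of $A'$.

*Claim 2. If $B\in U(K',s\delta_0/2)$, then $\operatorname{gr}(B+S)$ contains a barrier.*

For $(a,a^*)\in K$ pick $(b,b^*)\in\operatorname{gr}B$ within $s\delta_0/2$ of $(x_0+sa,\,-Sx_0+ta^*)$. Then $\|b-x_0\|\le s(R+1)$, and
$$\Big\|\frac{b-x_0}s-a\Big\|\le\frac{\delta_0}2,\qquad\Big\|\frac{b^*+Sb}t-a^*\Big\|\le\frac{s\delta_0}{2t}+\frac{\delta_0}4\le\frac{\delta_0}2 .$$
By Lemma 2.7(i), the graph of $x\mapsto t^{-1}(B+S)(x_0+sx)$ contains a barrier. Lemma 2.7(ii) proves the claim.

Lemma 2.7(iii) now gives $0\notin\overline{\operatorname{ran}(B+S)}$ for these $B$. When $S=0$, Claim 2 with $B=A'$ gives $A'\in\mathcal B(X)$. ∎

The conclusion persists for single-valued continuous operators under a complete metric.

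**Theorem 2.11 (continuous operators).** *Let $X$ be nonreflexive and $S\in\mathcal C(X)$. Then*
$$Z:=\{T\in\mathcal C(X):\ \inf\nolimits_{x\in X}\|Tx+Sx\|=0\}$$
*is nowhere dense in $(\mathcal C(X),\rho)$.*

*Proof.* Let $W$ be a nonempty open set. We must find a nonempty open subset of $W$ that misses $Z$, so we may assume that there is $T\in W\cap Z$. After subtracting a small constant from $T$, we have $T\in W$ and $(T+S)x_0=0$ for some $x_0$.

Keep $T_0,K,R,\delta_0$ from the previous proof. As $T_0$ has bounded range, there is $t>0$ such that
$$T':=T+tT_0\big((\cdot-x_0)/s\big)\in W\qquad\text{for every }s>0 .$$
Fix $s$ so that $\|(T+S)x\|\le t\delta_0/4$ when $\|x-x_0\|\le sR$, and let $n\ge\|x_0\|+sR$. If $T''\in\mathcal C(X)$ and $\|T''-T'\|_n<t\delta_0/4$, then
$$\|t^{-1}(T''+S)(x_0+sa)-T_0a\|\le\delta_0/2\qquad\text{for }\|a\|\le R .$$
By Lemma 2.7, $\operatorname{gr}(T''+S)$ contains a barrier and $T''\notin Z$. ∎

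One might hope to recover a unique zero in the bidual. Call $\xi\in X^{**}$ a *bidual zero* of $A$ if $\langle x-\xi,x^*\rangle\ge0$ on $\operatorname{gr}A$. These are the zeros of Gossez's extension of $A$.

**Corollary 2.12 (no zero, and a ball of bidual zeros).** *Let $X$ be nonreflexive. Most $A\in\mathcal M(X)$ are everywhere defined, bounded on bounded sets and coercive, satisfy $0\notin\overline{\operatorname{ran}A}$, and have a set of bidual zeros with nonempty norm interior in $X^{**}$.*

*Proof.* Let $A\in\mathcal B(X)$ have the properties in Proposition 2.5(i), and take $\xi,c$ from (8). By (4), there is $C>0$ with $\langle x-\xi,x^*\rangle\ge\|x^*\|-C$ on $\operatorname{gr}A$. Together with (8) this gives
$$(1+C/c)\langle x-\xi,x^*\rangle\ge\|x^*\|\qquad\forall\,(x,x^*)\in\operatorname{gr}A.$$
So every point within $c/(c+C)$ of $\xi$ is a bidual zero. ∎

**Corollary 2.13 (ranges and resolvents).** *Let $X$ be nonreflexive with separable dual. Most $A\in\mathcal M(X)$, and most $A\in\mathcal C(X)$, have nowhere dense range. If the norm of $X$ is Fréchet differentiable away from $0$, then for most $A$ in either space the resolvent $(A+J)^{-1}$ has nowhere dense domain.*

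*Proof.* Let $(y_n^*)$ be dense in $X^*$. Apply Theorems 2.10(ii) and 2.11 to the constant maps $S=-y_n^*$. Under the differentiability assumption $J\in\mathcal C(X)$, and we apply them to $S=J-y_n^*$. ∎

**Corollary 2.14 (the two-sided topology).** *Let $X$ be nonreflexive. In the two-sided bounded-Hausdorff topology, $\mathcal B(X)$ is open and its closure contains $\mathcal D(X)$. In particular, the operators with a zero are not dense in any two-sided neighborhood of any operator of type (D).*

*Proof.* The two-sided topology is the finer one. By Proposition 2.3(i), both topologies have the same neighborhoods at points of $\mathcal D(X)$. Apply Theorem 2.10(i). ∎

**Example 2.15.** *Even the zero of the normal cone operator $N_{\{0\}}$ is unstable without reflexivity.* In a Hilbert space its resolvent is $0$. The resolvent of any nearby operator is then a nonexpansive self-map of the unit ball, so every nearby operator has a zero. In a nonreflexive space, Corollary 2.14 shows that $N_{\{0\}}$ is a two-sided limit of maximally monotone operators, each with range bounded away from $0$.

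## 3 Reflexive spaces and operators of type (D)

We now show that the two restrictions suggested by Theorem 2.10 are sufficient. In reflexive spaces, most operators solve all equations $y^*\in Ax$ at once, with continuous dependence on $y^*$. The residual set is assembled from neighborhoods of regularized operators, as in [22, 23].

**Theorem 3.1 (generic homeomorphisms).** *Let $X$ be reflexive. Most $A\in\mathcal M(X)$, and most $A\in\mathcal C(X)$, are single-valued homeomorphisms of $X$ onto $X^*$.*

*Proof.* Renorming changes neither topology, so we use the norm of Fact 1.4(ii). For $A\in\mathcal M(X)$, $\delta\in(0,1)$ and $n\in\mathbb N$, Fact 1.1(ii) and Proposition 2.3(i) give an open neighborhood $V(A,\delta,n)$ of $A+\delta J$ whose members $B$ satisfy
$$e\big(\operatorname{gr}_nB,\operatorname{gr}(A+\delta J)\big)<\delta/n .$$
Put $O_n:=\bigcup_{A,\delta}V(A,\delta,n)$. Letting $\delta\to0$ shows that $O_n$ is open and dense in $\mathcal M(X)$, and that $O_n\cap\mathcal C(X)$ is open and dense in $(\mathcal C(X),\rho)$. By Proposition 2.5, most $B$ in either space are coercive and lie in $\bigcap_nO_n$. Fix such a $B$, say $B\in V(A_n,\delta_n,n)$ for each $n$.

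*Claim. If $x^*\in Bx$, $y_k^*\in By_k$ and $y_k^*\to x^*$, then $y_k\to x$.*

By coercivity, all these points of the graph lie in some $\operatorname{gr}_RB$. If the claim fails, we may assume that $\inf_k\|y_k-x\|>0$. For $n\ge R$ choose $k(n)$ with
$$\langle y_{k(n)}-x,\,y_{k(n)}^*-x^*\rangle\le\delta_n/n .$$
Choose $(x_n,x_n^*)$ and $(v_n,v_n^*)$ in $\operatorname{gr}(A_n+\delta_nJ)$ within $\delta_n/n$ of $(x,x^*)$ and $(y_{k(n)},y^*_{k(n)})$, respectively. Monotonicity of $A_n$ and (1) give
$$0\le\delta_n\langle v_n-x_n,Jv_n-Jx_n\rangle\le\langle v_n-x_n,v_n^*-x_n^*\rangle\le(8R+5)\delta_n/n .$$
Now $x_n\to x$, $Jx_n\to Jx$, and $(v_n)$ is bounded. Hence $\langle v_n-x,Jv_n-Jx\rangle\to0$. The subgradient inequalities for $\frac12\|\cdot\|^2$ at $x$ and at $v_n$, evaluated at their midpoint, yield
$$0\le 2\|x\|^2+2\|v_n\|^2-\|x+v_n\|^2\le2\langle v_n-x,Jv_n-Jx\rangle .$$
So $v_n\to x$, and then $y_{k(n)}\to x$. This contradiction proves the claim.

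By the Claim and Fact 1.4(i), $B^{-1}$ is a single-valued continuous map defined on all of $X^*$. This settles $\mathcal C(X)$.

Inversion is a homeomorphism of $\mathcal M(X)$ onto $\mathcal M(X^*)$. The same argument on $X^*$ therefore shows that most $B\in\mathcal M(X)$ are also single-valued, continuous and everywhere defined. ∎

**Theorem 3.2 (unique zero within type (D)).** *Let $X$ be any Banach space. Most $A\in\mathcal D(X)$ have a unique zero $x_A$, and $x_k\to x_A$ whenever $x_k^*\in Ax_k$ and $x_k^*\to0$.*

*Proof.* Let $Q_n$ consist of those $A\in\mathcal D(X)$ for which $0\in\overline{\operatorname{ran}A}$ and, for some $\gamma>0$,
$$\operatorname{diam}\{x:\ (x,x^*)\in\operatorname{gr}A,\ \|x^*\|\le\gamma\}\le1/n .$$
For $A\in\bigcap_nQ_n$, sequences as in the statement exist, are Cauchy, and share one limit. Since $\operatorname{gr}A$ is closed, this limit is the unique zero. It remains to prove that $Q_n$ has dense interior in $\mathcal D(X)$.

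Let $A\in\mathcal D(X)$ and $\delta>0$. By Fact 1.1(ii), there is $(x_0,x_0^*)\in\operatorname{gr}(A+\delta J)$ with $\|x_0^*\|\le\delta$, and
$$A':=A+\delta J-x_0^*+\delta\,\partial\|\cdot-x_0\|\in\mathcal D(X).$$
We have $e(\operatorname{gr}_rA,\operatorname{gr}A')\le\delta(r+2)$ for all $r$, so $A'\to A$ as $\delta\to0$. Also $\operatorname{gr}A'$ contains $P:=\{(x_0,y^*):\|y^*\|\le\delta\}$. Put $\eta:=\frac18\min\{\delta,1/n\}$. We show that every $B\in U(P,\eta)\cap\mathcal D(X)$ lies in $Q_n$.

Let $(x,x^*)\in\operatorname{gr}B$ with $\|x^*\|\le\delta/4$. Take a unit functional $v^*$ norming $x-x_0$, and $(b,b^*)\in\operatorname{gr}B$ within $\eta$ of $(x_0,\delta v^*)$. Then
$$0\le\langle x-b,x^*-b^*\rangle\le-\tfrac\delta2\|x-x_0\|+2\delta\eta. \tag{10}$$
So $\|x-x_0\|\le4\eta$, which gives the diameter condition with $\gamma=\delta/4$.

Next fix $(b,b^*)\in\operatorname{gr}B$ with $\|b^*\|\le\eta$. For $\lambda>0$, Fact 1.1(ii) gives $(x_\lambda,x_\lambda^*)\in\operatorname{gr}B$ and $y_\lambda^*\in Jx_\lambda$ with $\|x_\lambda^*+\lambda y_\lambda^*\|\le\lambda$. By monotonicity,
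$$\lambda\|x_\lambda\|^2\le\lambda\|b\|\|x_\lambda\|+(\lambda+\eta)(\|x_\lambda\|+\|b\|).$$
Hence $\limsup_{\lambda\to0}\lambda\|x_\lambda\|\le\eta$. Thus $\|x_\lambda^*\|\le\lambda(1+\|x_\lambda\|)\le\delta/4$ for small $\lambda$. By (10), $x_\lambda$ stays bounded, and so $x_\lambda^*\to0$. Therefore $B\in Q_n$. ∎

Theorems 2.10, 2.11 and 3.1, with Corollary 2.14 and Propositions 2.2 and 2.3, give the exact range of validity of Wang's theorem.

**Corollary 3.3 (characterization of reflexivity).** *For a real Banach space $X\ne\{0\}$, these statements are equivalent:*

(i) *$X$ is reflexive.*

(ii) *Most $A\in\mathcal M(X)$ have a unique zero.*

(iii) *Most $T\in\mathcal C(X)$ have a unique zero.*

(iv) *The operators with $0\in\overline{\operatorname{ran}A}$ are dense in some nonempty open subset of $\mathcal M(X)$, or of $(\mathcal C(X),\rho)$.*

(v) *The operators with a zero are dense in $\mathcal M(X)$ for the two-sided bounded-Hausdorff topology.*

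**Remark 3.4.** Two questions about nonreflexive $X$ are not settled here. We do not know whether $\mathcal B(X)$ is dense in all of $\mathcal M(X)$ for the two-sided topology. Nor do we know whether the first assertion of Corollary 2.13 holds without separability of $X^*$.

## References

[1] H. Attouch, A. Moudafi and H. Riahi, Quantitative stability analysis for maximal monotone operators and semi-groups of contractions, *Nonlinear Anal.* 21 (1993), 697–723.

[2] C. Bargetz, S. Reich and D. Thimm, Generic properties of nonexpansive mappings on unbounded domains, arXiv:2204.10279.

[3] H.H. Bauschke, J.M. Borwein, X. Wang and L. Yao, Construction of pathological maximally monotone operators on non-reflexive Banach spaces, *Set-Valued Var. Anal.* 20 (2012), 387–415.

[4] H.H. Bauschke, W.M. Moursi and X. Wang, Maximally monotone operators with ranges whose closures are not convex and an answer to a recent question by Stephen Simons, arXiv:1904.13031.

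[5] G. Beer and R. Lucchetti, Convex optimization and the epi-distance topology, *Trans. Amer. Math. Soc.* 327 (1991), 795–813.

[6] R.I. Boţ, Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator, arXiv:2609.13906.

[7] O. Bueno and B.F. Svaiter, A non-type (D) operator in $c_0$, arXiv:1103.2349.

[8] F.S. De Blasi and J. Myjak, Sur la convergence des approximations successives pour les contractions non linéaires dans un espace de Banach, *C. R. Acad. Sci. Paris* 283 (1976), 185–187.

[9] F.S. De Blasi and J. Myjak, Generic properties of contraction semigroups and fixed points of nonexpansive operators, *Proc. Amer. Math. Soc.* 77 (1979), 341–347.

[10] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, 1993.

[11] J. Dydak, Partitions of unity, *Topology Proc.* 27 (2003), 125–171.

[12] K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.* 39 (1953), 42–47.

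[13] J.-P. Gossez, Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs, *J. Math. Anal. Appl.* 34 (1971), 371–395.

[14] J.-P. Gossez, On the range of a coercive maximal monotone operator in a nonreflexive Banach space, *Proc. Amer. Math. Soc.* 35 (1972), 88–92.

[15] R.C. James, Weak compactness and reflexivity, *Israel J. Math.* 2 (1964), 101–119.

[16] M. Marques Alves and B.F. Svaiter, On Gossez type (D) maximal monotone operators, *J. Convex Anal.* 17 (2010), 1077–1088.

[17] M. Marques Alves and B.F. Svaiter, On the surjectivity properties of perturbations of maximal monotone operators in non-reflexive Banach spaces, *J. Convex Anal.* 18 (2011), 209–226. Numbering as in arXiv:0805.4609.

[18] J.-P. Penot and C. Zălinescu, On the convergence of maximal monotone operators, *Proc. Amer. Math. Soc.* 134 (2006), 1937–1946.

[19] R.R. Phelps, Lectures on maximal monotone operators, *Extracta Math.* 12 (1997), 193–230; arXiv:math/9302209.

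[20] C. Planiden and X. Wang, Most convex functions have unique minimizers, arXiv:1410.1078.

[21] D. Ravasini and D.K. Thimm, Generic nonexpansive Hilbert space mappings, preprint, 2024.

[22] S. Reich and A.J. Zaslavski, Convergence of Krasnoselskii–Mann iterations of nonexpansive operators, *Math. Comput. Modelling* 32 (2000), 1423–1431.

[23] X. Wang, Most maximally monotone operators have a unique zero and a super-regular resolvent, *Nonlinear Anal.* 87 (2013), 69–82; arXiv:1301.6443.

[24] W. Yang, Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification, arXiv:2609.10487.
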